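# The Cost of Combining Posted Price Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Kumar, Rudra and Wu showed that, against the best fixed price, posted prices do almost as well as online auctions. With valuations in $[1,h]$, both are $(1+\epsilon)$-competitive up to an additive term nearly linear in $h$. They also observed that a coin flip combines any two mechanisms at the loss of a factor of two. We determine the cost of improving on this coin flip for deterministic finite-state posted price mechanisms, with valuations fixed in advance.

Given $k$ such mechanisms and a ratio $1<c<k$, an auction is $c$-competitive with the best of them up to an additive term $O(h)$. For posted prices, the optimal exponent of $h$ is exactly $c/(c-1)$. Every larger exponent suffices when the number of states is bounded and $h$ is large. Every smaller exponent fails for some family whose number of states depends on that exponent but not on $h$. In particular, for two mechanisms, any fixed ratio below 2 can require an additive term larger than $h^2$.

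## 1 Introduction

A seller of a digital good can learn about demand by collecting bids, or by posting prices and watching who buys. Blum, Kumar, Rudra and Wu [4] found that the second method is nearly as effective as the first when the goal is to match the best fixed price. In this paper we show that their conclusion fails when the goal is to match the better of two pricing rules with finite memory, and we determine by how much.

We use the model of [2,4]. Buyers with valuations $\overline v=(v_1,\dots,v_n)\in[1,h]^n$ arrive in order, and the sequence is fixed in advance. The seller sets a price for each buyer, who pays it if it does not exceed her valuation. An *online auction* then learns the valuation. A *posted price mechanism* learns only whether a sale occurred. We write $R_A(\overline v)$ for the expected revenue of a mechanism $A$.

A *finite-state mechanism* has a start state, a price in $[1,h]$ for each state, and a deterministic rule giving the next state after a sale or a rejection. A fixed price is a one-state mechanism. Another example moves up a finite list of prices after each sale and down after each rejection. Given such mechanisms $M_1,\dots,M_k$, our benchmark is
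$$\mathcal F(\overline v)=\max_j R_{M_j}(\overline v),$$
where each $M_j$ is run alone on the whole sequence. We call $A$ *$c$-competitive with additive term $f$* if $R_A(\overline v)\ge\mathcal F(\overline v)/c-f$ for all sequences of all lengths. The mechanism $A$ knows $h$ and the $M_j$, and may use randomness and unlimited memory. Running a random $M_j$ gives $c=k$ and $f=0$, as noted for two mechanisms in [4, Section 4]. So the question is what happens for $c<k$.

Against the best fixed price, and for a constant ratio, Blum et al. obtained additive terms $O(h\log\log h)$ for auctions and $O(h\log h\log\log h)$ for posted prices, with a lower bound of $\Omega(h)$. Blum and Hartline [3] improved the upper bounds to $O(h)$ and $O(h\log\log h)$. Bubeck et al. [6] replaced $h$ by the optimal price, up to logarithmic factors. Emek et al. [8] compete with stateful pricing policies, but in their model the state transitions are revealed to the seller.

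The closest work is that of Feige, Koren and Tennenholtz [9] on finite-state policies under bandit feedback. They identified the basic difficulty: a player who departs from a policy loses track of its state. For a fixed number of policies and states, and rewards in $[0,1]$, they proved that the optimal regret is $O(n\log\log n/\log^{1/4}n)$ and $\Omega(n/\log^{3/2}n)$. In our problem a single payment can be $h$ while the total revenue is of order $n$, so their upper bound gives an additive term of $\exp(h^{4+o(1)})$. Their lower bound concerns a vanishing fraction of the reward and does not constrain a constant ratio. We know of no earlier polynomial upper bound or superlinear lower bound for our problem.

In Section 2, we recall that auctions need only an additive term $O(h)$. In Section 3, we give a posted price mechanism with additive term $h^b$ for any $b>c/(c-1)$, provided $h$ is large in terms of $b$, $c$ and the total number of states (Theorem 5). In Section 4, we show that for $1<c<k$ and any $b<c/(c-1)$, the term $h^b$ fails for large $h$ on a family whose size is independent of $h$ (Theorem 10). For ratio $1+\epsilon<k$, the optimal exponent is therefore $1+1/\epsilon$.

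Both bounds reflect a conflict between time scales. To profit from rare sales, the seller must stay with one guess about the state for a long time. To profit from a short burst of sales, the seller must change guesses often. Our algorithm picks a random time scale and is analyzed by an energy argument, two ideas taken from [9]. It also needs a new test, which evaluates a guess however unevenly revenue is spread over time. Our lower bound nests bursts at many scales, and limits what the seller can learn by adapting classical constructions of oblivious transfer [5,7].

## 2 Online auctions: combining with full information

An auction sees every valuation, so it can simulate all of the $M_j$ and treat them as experts. Blum et al. state the following bound for fixed prices, following Auer et al. [1]. Their proof uses only that each expert's gain lies in $[0,h]$ and is known after the bid.

**Theorem 1** [4, Theorem 1]. *For $\alpha\in(0,1]$, the weighted majority auction with experts $M_1,\dots,M_k$ has revenue at least $(1-\alpha/2)\mathcal F(\overline v)-(h\ln k)/\alpha$.*

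Thus for fixed $k$ and any fixed $c>1$, an additive term $O(h)$ suffices, whatever the number of states.

## 3 Posted price mechanisms: combining with partial information

Take the disjoint union of the state sets of the $M_j$, and add a state which posts price 1 forever. Let $K$ be the total number of states. A *thread* is the run obtained by starting in some state at some buyer. The seller can follow any one thread. Alternatively, the seller can *sample*, by posting the price of a fresh uniformly random state to each buyer.

The *mass* $\pi_t$ of buyer $t$ is her expected payment under sampling. Note that $1/K\le\pi_t\le h$, and that any choice of states earns at most $K\pi(X)$ from a set $X$ of buyers. Let $\Pi$ be the total mass, so that $\mathcal F\le K\Pi$.

For an integer $\Lambda$, cut the sequence into consecutive *cells of level $i$*, each of $\Lambda^i$ buyers, for $0\le i\le m$. Assume for now that $\Lambda^m$ divides $n$. Let $C_i(t)$ be the level-$i$ cell containing $t$, and let $C^+$ be the parent of a cell $C$. The algorithm is shown in Figure 1.

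> **Algorithm Search**
>
> **Parameters:** A real $\eta\in(0,1/2)$ and positive integers $\Lambda,J,a,T,D,L,m$, with $L>a+TD$.
>
> **Initialization:** Draw $i$ uniformly from $\{0,\dots,m-1\}$. If $i<L$, sample throughout.
>
> **For each cell $C$ of level $i$:**
>
> 1. With probability $\eta$, declare $C$ a *gauge cell* and sample throughout $C$.
> 2. Otherwise, let $Y$ be the revenue from the earlier gauge cells in $C^+$, and set $\tau=\eta^2Y/(J\Lambda)$. If $Y=0$, sample throughout $C$.
> 3. Otherwise, cut $C$ into *slots*, the cells of level $i-a$. Begin each slot by sampling. When a sampled buyer $t$ pays $g$, start a *trial* with probability $\min(1,g/\tau)$. The trial follows a thread from a uniformly random state, from buyer $t+1$ to the end of the slot, and receives the score (1).
> 4. Let $\theta^*$ be the highest score among the first $J$ trials in $C$. Once a later trial scores at least $\theta^*-2\eta$, follow its thread to the end of $C$.

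Fig. 1. The algorithm **Search**

To score a trial started after buyer $t$, let $X_j=C_{i-a-(T-j)D}(t)$ for $0\le j\le T$. These cells are nested, and $X_T$ is the slot. Let $P_j$ be the revenue from the buyers of $X_j$ before $t$, all of whom were sampled. Let $Z_j$ be the revenue of the thread from the buyers of $X_j$ after $t$. The score is
$$\frac{\sum_{j<T}\hat w_j\,\mathbf 1[Z_j>P_j]}{\sum_{j<T}\hat w_j},\qquad\text{where }\ \hat w_j=\min\Big(1,\frac1D\ln\frac{P_{j+1}}{P_j}\Big),\tag{1}$$
or 0 if this expression is undefined.

The idea is that $t$ is chosen roughly in proportion to mass, so the fraction $U$ of a cell's mass lying before it is roughly uniform. If the thread earns $\lambda$ per unit of mass, then $Z_j>P_j$ when $\lambda(1-U)>U$. This has probability $\lambda/(1+\lambda)$, regardless of how the mass is spread over time.

Fix a number $B$ with $e\le B<\Lambda$, and call a cell *light* if $\pi(C)\le\pi(C^+)/B$. The analysis gives up the revenue in all other cells. The first lemma bounds this loss and is the source of the exponent.

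**Lemma 2.** *On average over $i\in\{0,\dots,m-1\}$, the revenue of the best $M_j$ in level-$i$ cells that are not light is at most*
$$\frac{\mathcal F\ln(Kh)/m+K\Pi}{\ln(\Lambda/B)}.$$

**Proof.** Let $\rho_i(t)=\pi(C_{i+1}(t))/(\Lambda\pi(C_i(t)))$, and let $\nu(t)$ count the levels $i<m$ at which $C_i(t)$ is not light. At those levels $\rho_i(t)<B/\Lambda$. The product of all the $\rho_i(t)$ telescopes to at least $1/(Kh)$. Using $\ln\rho\le\rho$ at the other levels, we get
$$\nu(t)\ln(\Lambda/B)\le\ln(Kh)+\sum_i\rho_i(t).$$
Multiply by the revenue of the best $M_j$ from buyer $t$, which is at most $K\pi_t$, and sum over $t$. Since $\sum_t\pi_t\rho_i(t)=\Pi$ for each $i$, dividing by $m\ln(\Lambda/B)$ gives the claim. $\square$

Now draw $i$ uniformly, and independently draw $t$ with probability $\pi_t/\Pi$. Write $\Pr^*$ and $\mathrm E^*$ for probability and expectation restricted, without normalizing, to the event that $i\ge L$ and $C_i(t)$ is light. Call $(i,t)$ *$\delta$-dense* if, for every $0\le p\le i$, at least $\delta(p+1)$ of the cells $C_{i-p}(t),\dots,C_i(t)$ are light.

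**Lemma 3.** *For every $\delta>0$, we have $\Pr^*[(i,t)\text{ is not }\delta\text{-dense}]\le\delta$. Consequently, for $0\le p<p'\le L$,*
$$\mathrm E^*\left[\frac{\pi(C_{i-p'}(t))}{\pi(C_{i-p}(t))}\right]\le\delta+e^{p+1-\delta p'}.\tag{2}$$

**Proof.** This is the usual rising sun argument. Fix $t$. Take the highest light level that is not dense, together with a window of levels witnessing this, and repeat below that window. The windows are disjoint, cover all light levels that are not dense, and contain at most $\delta m$ light levels in all.

For a dense pair, at least $\delta p'-p-1$ of the levels $i-p',\dots,i-p-1$ are light. Passing from a light cell to its parent multiplies the mass by at least $e$, which gives (2). $\square$

For fixed $p$, the right side of (2) can be made arbitrarily small by choosing first $\delta$ and then $p'$.

We next define what a score estimates. A *system* for a cell $X$ is a set of threads which start at its first buyer and are in distinct states after its last. Let $\operatorname{rank}(X)$ be the largest size of a system. Writing $z_q(X)$ for the revenue of thread $q$ in $X$, let $\mathcal E(X)$ be the maximum over systems of $\sum_qz_q(X)^2/\pi(X)$.

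For each cell $C$, fix a maximizing system of size $\operatorname{rank}(C)$, and call its threads the *survivors*. For a survivor $q$, put
$$\lambda_q=z_q(C)/\pi(C)\in[0,K],\qquad\theta_q=\lambda_q/(1+\lambda_q).$$
Each $M_j$ ends $C$ in the same state as some survivor. By maximality, that survivor earns at least as much in $C$ as $M_j$ does.

A trial in $C$ is *accurate* if its thread ends the slot in the same state as a survivor $q$, and its score is within $\eta$ of $\theta_q$. Given $i$, let $\varepsilon_t$ be the probability of an inaccurate trial when we sample all the buyers of the slot before $t$ and then force a trial after $t$.

**Lemma 4.** *Fix $K,\Lambda,B,a,\eta$ and $\gamma>0$. There are $T,D,L$ such that, for all sufficiently large $m$ and every sequence, $\mathrm E^*[\varepsilon_t]\le\gamma$.*

**Proof.** Represent the buyers by consecutive intervals of lengths $\pi_t$, and let $x$ be uniform in the interval of $t$. Put $C=C_i(t)$ and $\mu_j=\pi(X_j)$. Let $U_j$ be the fraction of $X_j$ to the left of $x$. Given $i$ and $X_j$, it is uniform on $[0,1]$. Define
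$$w_j=\min\Big(1,\frac1D\ln\frac{\mu_{j+1}}{\mu_j}\Big).$$
We set $\delta=\gamma/4$ and then choose $T$, a tolerance $\beta$, $D$, $L$ and $m$, in that order.

*An ideal score.* For $\theta\in[0,1]$ depending only on $C$, let $s_j=w_j(\mathbf 1[U_j<\theta]-\theta)$. Since $X_j$ determines $w_j$, we have $\mathrm E[s_j\mid X_j]=0$.

Fix $j'$ and $X_{j'}$. For $j\le j'$, let $X_j^\circ$ be the cell, of the same level as $X_j$, that contains the point where $U_{j'}=\theta$. On every other cell of that level inside $X_{j'}$, the variable $s_{j'}$ is constant. Since $\ln y\le y-1$, we obtain for $j<j'$
$$\big|\mathrm E[s_js_{j'}\mid X_{j'}]\big|\le\frac{w_j(X_j^\circ)\,\pi(X_j^\circ)}{\mu_{j'}}\le\frac{\pi(X_{j+1}^\circ)-\pi(X_j^\circ)}{\mu_{j'}}.$$
These bounds sum over $j<j'$ to at most 1. Hence $\sum_{j<T}s_j$ has second moment at most $3T$, given $C$.

Next, $Dw_j$ is at least the number of light cells from $X_j$ up to, but not including, $X_{j+1}$. So if $(i,t)$ is $\delta$-dense and $D\ge2(a+1)/\delta$, then $\sum_{j<T}w_j\ge\delta T/2$. Choose $T\ge768K/(\gamma\eta^2\delta^2)$. By Lemma 3 and Chebyshev's inequality, outside an event of $\Pr^*$-measure $\gamma/2$, every survivor $q$ satisfies
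$$\sum_{j<T}w_j\ge\frac{\delta T}2,\qquad\Big|\sum_{j<T}w_j(\mathbf 1[U_j<\theta_q]-\theta_q)\Big|\le\frac{\eta\delta T}8.\tag{3}$$

Choose $\beta\in(0,1)$ so small that, outside a further event of measure $\gamma/4$,
$$U_j\ge2\beta\quad\text{and}\quad|U_j-\theta_q|>\beta\qquad\text{for all }j\le T\text{ and all }q.\tag{4}$$
Then choose $D\ge2(a+1)/\delta$ with $\ln(2/\beta)/D\le\eta\delta/8$.

*The observed revenues.* We claim that for large $L$, and then large $m$, the following holds outside an event of measure $\gamma/4$. The thread joins a survivor $q$ within the slot, and
$$|P_j-U_j\mu_j|+|Z_j-\lambda_q(1-U_j)\mu_j|\le\beta\mu_j\qquad\text{for all }j\le T.\tag{5}$$

Call the level-$(i-L)$ cells in $C$ *atoms*. The survivors restrict to a system for each atom $I$, so $\operatorname{rank}(I)\ge\operatorname{rank}(C)$. Call $I$ *tight* if equality holds. A thread that crosses a whole tight atom ends it in the state of a survivor, since the survivors occupy all of its possible end states.

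Let $\Psi(X)=\mathcal E(X)+\operatorname{rank}(X)\pi(X)$. The threads of a system are always in distinct states, so together they earn at most $K\pi(X)$. Thus $\Psi(X)\le2K^2\pi(X)$. Using the survivors as a system for each atom gives
$$\sum_{I\subseteq C}\Psi(I)-\Psi(C)\ \ge\ \sum_{I\subseteq C}\pi(I)\Big(\mathbf 1[I\text{ not tight}]+\sum_q\Big(\frac{z_q(I)}{\pi(I)}-\lambda_q\Big)^2\Big).$$
Summed over all cells $C$ of all levels $L\le i<m$, the left side telescopes to at most $2K^2L\Pi$. Define
$$\Delta(I)=\mathbf 1[I\text{ not tight}]+\sum_q|z_q(I)/\pi(I)-\lambda_q|,$$
and let $I(t)$ be the atom containing $t$. By the Cauchy–Schwarz inequality, $\mathrm E^*[\Delta(I(t))]=O(\sqrt{L/m})$, with a constant depending only on $K$.

Let $\Delta_j$ be the mass-weighted average of $\Delta$ over $X_j$, and let $\xi_j\mu_j$ be the largest mass of an atom in $X_j$. Then
$$\mathrm E^*[\Delta_j]=\mathrm E^*[\Delta(I(t))],\qquad\mathrm E^*[\xi_j^2]\le\mathrm E^*[\pi(I(t))/\mu_j].$$
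By (2), all the $\xi_j$ and $\Delta_j$ therefore become arbitrarily small in $\Pr^*$-measure when we choose $L$ and then $m$ large, uniformly over sequences.

Given $i$ and $x$, the variable $P_j$ has mean within $\xi_j\mu_j$ of $U_j\mu_j$. Its variance is at most $K\sum_{u\in X_j}\pi_u^2\le K\xi_j\mu_j^2$. This controls the first term of (5).

For the second term, consider the stretch of $X_j$ from $x$ to the end of the first tight atom after $I(t)$, or to the end of $X_j$ if there is none. Its mass is at most $(2\xi_j+\Delta_j)\mu_j$. In particular, the thread joins a survivor $q$ within the slot unless $1-U_T\le2\xi_T+\Delta_T$, an event of arbitrarily small measure. On the stretch, the thread's revenue and $\lambda_q$ times the mass both lie between 0 and $K$ times the mass. On the remaining atoms of $X_j$, the thread agrees with $q$. Hence
$$|Z_j-\lambda_q(1-U_j)\mu_j|\le(2K\xi_j+(K+1)\Delta_j)\mu_j,$$
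and the claim follows.

*The actual score.* Assume (3), (4) and (5). Since $\lambda_q(1-U_j)-U_j=(1+\lambda_q)(\theta_q-U_j)$, we have $Z_j>P_j$ exactly when $U_j<\theta_q$. Also $\beta\mu_j\le P_j\le2\mu_j$, so $|\hat w_j-w_j|\le\ln(2/\beta)/D\le\eta\delta/8$. Therefore
$$\sum_{j<T}\hat w_j\ge\frac{\delta T}4,\qquad\Big|\sum_{j<T}\hat w_j(\mathbf 1[Z_j>P_j]-\theta_q)\Big|\le\frac{\eta\delta T}4,$$
and the trial is accurate. $\square$

**Theorem 5.** *Fix $k$, $S$, $c>1$ and $b>c/(c-1)$. For all sufficiently large $h$, and any $k$ finite-state mechanisms with at most $S$ states each, some posted price mechanism is $c$-competitive with additive term $h^b$. It does not need to know $n$.*

**Proof.** Let $m=\lfloor b\ln h/\ln\Lambda\rfloor$. In the analysis, append buyers of valuation 1 until $\Lambda^m$ divides $n$. This does not decrease $\mathcal F$, and it adds at most $h^b$ to the seller's revenue. So it suffices to earn $\mathcal F/c$ on the padded sequence.

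We show that for every $\eta$ the other parameters can be chosen so that, for large $h$,
$$R_{\mathbf{Search}}\ge(1-1/b)\mathcal F-O(\eta)\Pi,\tag{6}$$
where constants depend only on $K\le kS+1$. This is enough. Since $1-1/b>1/c$, there is $\zeta>0$ with $(1-\zeta)(1-1/b)\ge1/c$. The seller samples throughout with probability $\zeta$ and runs **Search** otherwise. For small $\eta$, the revenue $\zeta\Pi$ from sampling covers the last term of (6).

Set $J=\lceil K\ln(1/\eta)\rceil$, $B_0=\lceil2K/\eta^2\rceil$ and $B=B_0/\eta$. Choose $\Lambda$ so large that, for large $h$, the bound of Lemma 2 is at most $\mathcal F/b+\eta\Pi$. Set $\sigma=2J\Lambda^2/\eta^3$, and call a slot of $C$ *thick* if its mass exceeds $\pi(C)/(K\sigma)$. By (2) and Markov's inequality, we can choose $a$ so that $\Pr^*[t\text{ lies in a thick slot}]\le\eta$. Finally, apply Lemma 4 with $\gamma=\eta/\sigma$. The levels $i<L$ cost at most $L\mathcal F/m\le\eta\Pi$ for large $h$.

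Fix $i\ge L$. Within each parent, discard the light cells of mass less than $\eta\pi(C^+)/\Lambda$, and then the first $B_0$ of the remaining light cells. The discarded mass is at most $2\eta\Pi$. Let $C$ be a light cell that was not discarded.

Sampling a cell earns at least half its mass with probability at least $1/(2K)$, because it never earns more than $K$ times the mass. Applying this to the $B_0$ cells just mentioned gives
$$\Pr\big[Y<\eta\pi(C^+)/(2\Lambda)\big]\le(1-\eta/(2K))^{B_0}\le\eta.$$
Also $\mathrm E[Y]\le\eta\pi(C^+)$, so $\Pr[Y>\pi(C^+)]\le\eta$. Thus, with probability at least $1-3\eta$, the cell $C$ is not a gauge cell and
$$\pi(C)/\sigma\le\tau\le\eta\pi(C)/J.$$
Condition on such a $\tau$, and imagine running step 3 independently in every slot of $C$.

Call a slot *early* if fewer than $2J$ trials precede it. In a slot $X$ that is not thick, the sampled payments total at most $\tau$, so a trial occurs with probability at least $\pi(X)/(2\tau)$. The early slots contain at most $2J$ trials. Hence those that are not thick have expected mass at most $4J\tau\le4\eta\pi(C)$.

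The score of a trial after $t$ does not involve the payment of $t$. So the probability that some trial in $C$ is inaccurate is at most $\sum_{t\in C}\pi_t\varepsilon_t/\tau$. Each trial starts in the current state of the best survivor with probability $1/K$, independently of the past. So the probability that there are $2J$ trials, and that either the first $J$ or the next $J$ all miss this state, is at most $2\eta$.

Suppose there are $2J$ trials and neither of these two events occurs. Then $\theta^*$ is within $\eta$ of $\max_q\theta_q$, and the search stops by trial $2J$. The selected thread has joined a survivor whose $\theta_q$ is within $4\eta$ of the maximum, and whose $\lambda_q$ is therefore within $4(K+1)^2\eta$ of the maximum. Relative to the best $M_j$, the loss in $C$ is at most $O(\eta)\pi(C)$ plus $K$ times the mass of the early slots. This bound also holds when there are fewer than $2J$ trials, since then every slot is early.

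The loss in $C$ never exceeds $K\pi(C)$, so its expectation is at most
$$O(\eta)\pi(C)+K\pi(\text{thick slots of }C)+K\sigma\sum_{t\in C}\pi_t\varepsilon_t.$$
Summing over $C$ and averaging over $i$ gives $O(\eta)\Pi$. This proves (6). $\square$

## 4 Posted price mechanisms: a matching lower bound

We first prove a lower bound for an auxiliary game, and then encode the game in a sequence of valuations. The notation of Section 3 is no longer in use. Fix an integer $r\ge k$ and put $\kappa=1/r^2$.

The game has *classes* $1,\dots,\ell$ with positive weights $w_1,\dots,w_\ell$. A *schedule* specifies which classes have an *event* in each round. There is also a finite set of *guides*, each with a *type* in $\{0,\dots,\ell\}$. A guide *sees* the classes up to its type. Exactly one guide has type $\ell$. For each $j\ge1$, the number of guides of type $j-1$ is at least $k$ plus $r^2$ times the number of type at least $j$. We add guides of type 0 to make the total a power of two.

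The player holds one guide at a time and is not told which. Each round has three steps.

1. The player is told of the events its guide sees, and gains their weights.
2. The player may *probe* classes, one at a time, to learn whether they have an event. Probes gain nothing. A probe of a class with no event is *wasted*.
3. The player asks either to keep or to change its guide. If it asks to keep the guide after wasting a probe in this round, a fair coin decides instead. The player learns the outcome. A change is called a *break*, and gives the player a uniformly random other guide.

An interval of rounds is *disturbed* if the player wastes a probe or asks for a change in it. The first round in which this happens ends in a break with probability at least $1/2$.

**Lemma 6.** *Fix a schedule, a round $t$ and a class $j$. With probability at most $\kappa$, the guide held in round $t$ sees class $j$ and was obtained at a break after which no event of class $j$ or higher occurred before round $t$.*

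**Proof.** Suppose rounds $s,\dots,t-1$ have no such event, and condition on the play up to a break at the end of round $s-1$. All guides of type at least $j-1$ give the same observations in these rounds, so they are equally likely to be kept until round $t$. Among the available guides, those of type at least $j$ are at most $\kappa$ times as numerous as those of type $j-1$. Summing over $s$, the probability in question is at most $\kappa$ times the probability of holding type $j-1$ in round $t$. $\square$

Fix integers $N\ge1$ and $H\ge2$. For each integer $d\ge0$ we define a random schedule $\mathcal S(d)$ of $H^{N+d}$ rounds. The schedule $\mathcal S(0)$ has one class, of weight 1, with an event in every round.

For $d\ge1$, let $a=\lceil N/d\rceil$ and $d'=ad-N$, so that $0\le d'<d$. For each $0\le j\le a$, cut the rounds into *$j$-blocks* of length $H^{jd}$. Blocks are made *active* independently, as follows.

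- For $j<a$, each $j$-block is active with probability $\kappa H^{-d}$. An active $j$-block has an event of class $j+1$ in every round. This class has weight $1/(a\kappa)$.
- Each of the $H^{d-d'}$ $a$-blocks is active with probability $\kappa H^{d'-d}$. An active $a$-block carries an independent copy of $\mathcal S(d')$, with classes renumbered from $a+1$ and weights multiplied by $1/(a\kappa)$.

The number of classes and their weights do not depend on $H$. The expected total weight of the events is
$$W(d)=(1+d/N)H^N.$$
Indeed, each $j<a$ contributes $H^N/a$, and by induction the $a$-blocks contribute $W(d')/a=(d/N)H^N$.

The simplest case is $d=N$. Half the weight then lies in isolated events, much more than $H^N$ rounds apart, and half lies in rare bursts of length $H^N$. A player who leaves its guide undisturbed long enough to collect the first half will miss the second. The next lemma makes this precise for all $d$. From here on, constants in $O(1/r)$ depend only on $N$ and $d$.

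**Lemma 7.** *Suppose the highest classes follow $\mathcal S(d)$, and any lower classes follow a fixed schedule. If the initial guide sees no class of $\mathcal S(d)$, then the expected gain from $\mathcal S(d)$ is at most $(1+O(1/r))H^N$.*

**Proof.** We use induction on $d$, the case $d=0$ being trivial. Number the classes of $\mathcal S(d)$ from 1. For $1\le j\le a$, let $x_j$ be the expected fraction of $j$-blocks that are disturbed, and put $x_0=0$. Say that the player is *ready* for a $j$-block if the guide held in its first round sees class $j+1$. Let $y_j$ be the expected fraction of $j$-blocks for which the player is ready.

Consider a $j$-block $X$ with $j\ge1$. Condition on the play before $X$, on the player's own coins, and on all choices in the schedule other than the activity and contents of $X$. This determines whether the player is ready. It also determines the event $Z$ that $X$ would be disturbed if it were inactive. Both events are independent of the activity and contents of $X$, and
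$$\Pr[Z]\le\Pr[X\text{ is disturbed}]+\kappa.$$

If the player is not ready and $Z$ fails, then activating $X$ does not change the play. The guide does not see the added events, and every probe finds an event that was there anyway. So nothing is gained from the added events. In the other cases, we bound the gain by their total weight, except that we use the induction hypothesis when $j=a$ and the player is not ready. A 0-block is a single round, and yields a gain only if the player is ready. Altogether, the expected gain is at most
$$\frac{H^N}a\Big(\sum_{j<a}(x_j+y_j)+x_a+(1+d'/N)\,y_a+O(1/r)\Big).\tag{7}$$

Some $a$-block is active with probability at most $\kappa$, so Lemma 6 gives $y_a\le2\kappa$. We claim that, for $j<a$,
$$y_j\le1-x_{j+1}+O(1/r).\tag{8}$$

Call a $(j+1)$-block *quiet* if it is immediately preceded by $r$ such blocks, none of which contains a break. Consider a $j$-block inside a $(j+1)$-block $X'$, and let $V$ consist of $X'$ and its $r$ predecessors, or as many as exist. The interval $V$ contains at most $(r+1)H^d$ $j$-blocks, and meets at most $r+1$ blocks of each higher level. So it has an event of class $j+1$ or higher with probability at most $(a+1)(r+1)\kappa=O(1/r)$. If the player is ready and $X'$ is not quiet, then its guide was obtained at a break in $V$. By Lemma 6, $y_j$ is therefore at most the expected fraction of quiet blocks plus $O(1/r)$.

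At most a fraction $1/r$ of the $(j+1)$-blocks can be quiet and contain a break. Hence the expected fraction that are quiet and disturbed is at most $2/r$. The expected fraction that are undisturbed is $1-x_{j+1}$, and (8) follows.

Substituting (8) into (7), the $x_j$ cancel, and the expression in parentheses is at most $a+O(1/r)$. $\square$

The full schedule consists of $r$ intervals of $H^{N+d}$ rounds each. One of them, chosen uniformly, carries $\mathcal S(d)$, and the others are empty. Put
$$\vartheta=\max\Big(\frac1k,\ \frac N{N+d}\Big).$$

**Lemma 8.** *Suppose the initial guide is independent of the full schedule and of the player's coins, and has positive type with probability at most $1/k$. Then the expected gain is at most $(\vartheta+O(1/r))W(d)$.*

**Proof.** Couple the play with the play on an empty schedule. The two agree before the chosen interval. In the empty play, the observations do not depend on the guides, and there are three cases.

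First, a break may precede the chosen interval. By Lemma 6, the probability that this happens and the player enters the interval with a guide of positive type is at most $\kappa$. With a guide of type 0, the expected gain is at most $(N/(N+d)+O(1/r))W(d)$, by Lemma 7.

Second, there may be no earlier break and no disturbance in the interval. The actual play then gains nothing unless the initial guide has positive type. So the expected gain in this case is at most $W(d)/k$.

Third, there may be a disturbance in the interval and no earlier break. This is at most twice as likely as the first break falling in the chosen interval, so it has probability at most $2/r$. $\square$

To turn the game into a pricing problem, we must prevent the seller from listening to several guides at once. The next lemma builds an oblivious transfer from buyers. Hiding one of two secrets by erasures is an idea of Crépeau [7], and the chain of masks follows Brassard, Crépeau and Robert [5].

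**Lemma 9.** *Fix an ordered finite set of labels and a length $\mu$. For each $s\ge1$, messages $m_y\in\mathbb F_2^\mu$, one per label $y$, can be randomly encoded by a fixed number $O(s)$ of buyers with valuations in $\{1,2,3\}$, so that the following hold.*

*(a) For each $y$, a mechanism whose states and transitions do not depend on $s$ recovers $m_y$.*

*(b) For any seller, the buyers' answers can be simulated exactly, outside an event of probability $O(3^{-s})$, by a procedure that requests only one of the messages.*

**Proof.** For each label $y$ in order, create a *box* consisting of $s$ passes through the vectors $u\in\mathbb F_2^\mu$. In each pass, each $u$ gets a buyer with an independent uniform valuation in $\{1,2,3\}$. Each pass is followed by a buyer of valuation 2 if another pass of the box remains, and of valuation 1 otherwise. Let $\alpha_y$ be the sum of the vectors whose buyers have valuation at least 2, and $\beta_y$ the sum of those whose buyers have valuation 3. After all the boxes, transmit the strings
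$$e_y=m_y+\beta_y+\sum_{y'<y}\alpha_{y'}$$
bit by bit, using valuations 1 and 2.

To recover $m_y$, post price 3 to the random buyers of box $y$ and price 2 to everyone else. Accumulate the mask during the boxes up to $y$, and add it to $e_y$. There is no need to count passes. This proves (a).

For (b), tell the seller whether a random buyer's valuation is at least 2 if the price is at most 2, and whether it equals 3 otherwise. This determines the sale. With probability $2/3$, whatever the history, two equally likely valuations remain. Call the buyer *$\alpha$-blind* if these are $\{1,2\}$, and *$\beta$-blind* if they are $\{2,3\}$. Given the answers, these remaining choices are independent.

Except with probability $O(3^{-s})$, every vector has a blind buyer in every box. A vector space is not the union of two proper subspaces, so in each box the vectors of one of the two kinds span $\mathbb F_2^\mu$. Choose such a kind, and reveal the valuations of the other kind. Now one of $\alpha_y,\beta_y$ is known. The other is *hidden*: it is uniform, independently across boxes.

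Let $y_1<y_2<\cdots$ be the labels whose $\alpha$ is hidden. The mask of $e_{y_1}$ is known. For $i\ge2$, the mask of $e_{y_i}$ is a known vector plus $\alpha_{y_1}+\dots+\alpha_{y_{i-1}}$, so these masks are jointly uniform. Every other string is masked by its own hidden $\beta_y$. The simulator therefore generates the boxes itself, requests $m_{y_1}$, and uses uniform strings for all $e_y$ with $y\ne y_1$. If no $\alpha$ is hidden, all the strings are uniform, and it requests an arbitrary message. $\square$

**Theorem 10.** *Fix $k\ge2$, $1<c<k$ and $b<c/(c-1)$. There is an $S$ such that, for all sufficiently large $h$, there are $k$ finite-state mechanisms with $S$ states each against which no posted price mechanism is $c$-competitive with additive term $h^b$. The $k$ mechanisms differ only in their start states, and the bound holds even if the seller knows $n$.*

**Proof.** Choose positive integers $N,d$ with $b<1+N/d<c/(c-1)$. Then $\vartheta<1/c$. The constant $r$ is chosen below. Set
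$$H=\big\lfloor(h/\ln^2h)^{1/d}\big\rfloor,\qquad s=\lceil(2N+3)\ln h\rceil,$$
and draw the full schedule.

*The valuations.* Let $\omega_j=w_jh/(2^r\max_iw_i)$. Give each event of class $j$ an independent *prize* $2^g\omega_j$, where $g\in\{1,\dots,r\}$ and $\Pr[g\ge i]=2^{1-i}$ for $1\le i\le r$. For large $h$, all prizes lie in $(3,h]$. This is the standard equal-revenue distribution: its mean is $(r+1)\omega_j$, but a price chosen independently of $g$ earns at most $2\omega_j$ from it in expectation.

In round $t$, a bijection $\phi_t$ labels the guides by all the bit strings of a fixed length. Designate $k$ *start labels*. The bijection $\phi_1$ is uniform, subject to giving one start label to the guide of type $\ell$ and the others to guides of type 0.

For each round $t$, draw a fresh uniform labeling $\psi_t$. The message of a guide $q$ contains $\psi_t(q)$ and one entry for each class. The entry is $g$ if the class has an event that $q$ sees, and 0 otherwise. The buyers of round $t$ come in two groups.

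1. The first group encodes the messages by Lemma 9, with the message of $q$ under the label $\phi_t(q)$.
2. The second group has one buyer for each class $j$, determined by a fresh fair bit $\sigma_j$. If $\sigma_j=0$, her valuation is 1. If $\sigma_j=1$, it is the prize when class $j$ has an event, and 2 otherwise.

Finally, $\phi_{t+1}(q)$ is $\psi_t(q)$ with its first bit flipped if $\sum_j\sigma_j$ is odd.

*The $k$ mechanisms.* Each mechanism begins with one of the start labels. In each round it recovers the message under its current label. To buyer $j$ of the second group it posts the prize, if the message lists one, and price 2 otherwise. Either way it learns $\sigma_j$, so it can compute the next label of the same guide. Its number of states $S$ depends only on $k,N,d,r$.

One of the mechanisms follows the guide of type $\ell$, and collects every prize for which $\sigma_j=1$. Thus
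$$\mathrm E[\mathcal F]\ge uW(d),\qquad\text{where }\ u=\frac{(r+1)h}{2^{r+1}\max_iw_i}.$$
For fixed $r$ we have $uW(d)=\Theta(hH^N)$. The number of buyers is deterministic, and satisfies $n=O(sH^{N+d})=o(hH^N)$.

*An arbitrary seller.* Given a seller $A$, replace the first group of each round by the simulation of Lemma 9. This changes the expected revenue by $O(nh\cdot H^{N+d}3^{-s})=o(1)$. We regard the guide whose message is requested in round $t$ as the guide held in that round, and check that a player of the game can reproduce the whole process.

The player learns the events listed in the message from step 1 of the game. It draws their prizes, and the uniform label $\psi_t(q)$, itself. If $A$ posts at most 2 to buyer $j$ of the second group, the player draws $\sigma_j$, which determines the answer. If $A$ posts more than 2, the player probes class $j$. If there is an event, it draws $\sigma_j$, and the prize if necessary, and answers accordingly. If there is none, it reports a rejection and leaves $\sigma_j$ undrawn.

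The next label of the current guide is now known if no probe was wasted, and is uniform on two known labels otherwise. Given this label, the other guides are assigned uniformly to the other labels. The player simulates the next round's boxes to obtain the next requested label. It asks to keep its guide if this is a possible next label of that guide, and asks for a change otherwise. The outcome has exactly the distribution prescribed by step 3 of the game.

The first requested label is independent of $\phi_1$ and the schedule. Its guide has positive type with probability $1/k$ if it is a start label, and at most $\kappa\le1/k$ otherwise. So Lemma 8 applies once we condition on the player's coins.

The revenue of $A$ has three parts. Buyers of valuation at most 3 pay at most $3n$. Prizes listed in the requested messages yield, in expectation, at most $u$ times the player's gain. Any other prize is independent of the price offered for it, so in class $j$ it yields at most $\omega_j=2uw_j/(r+1)$ in expectation. By Lemma 8,
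$$\mathrm E[R_A]\le\big(\vartheta+O(1/r)+o(1)\big)\,uW(d).$$
Fix $r$ so that the $O(1/r)$ term is at most $(1/c-\vartheta)/2$. If $A$ is $c$-competitive with additive term $f$, then averaging over our sequences gives
$$f\ge\mathrm E[\mathcal F]/c-\mathrm E[R_A]=\Omega(hH^N)=h^{1+N/d-o(1)}.$$
This exceeds $h^b$ for large $h$. $\square$

## 5 Extensions and Conclusions

The proof of Theorem 5 uses only that the number of states is bounded and that the seller can follow a thread from any state. It therefore also covers mechanisms whose prices and transitions depend on the index of the buyer.

Our results determine the exponent in the worst case over families of bounded size, and leave three questions open. First, the number of states in Theorem 10 depends on $b$, $c$ and $k$, and we do not know the exponent for a given small number of states. Second, we do not determine the factor $h^{o(1)}$ at the threshold $b=c/(c-1)$. Third, Theorem 5 needs very large $h$, and a mechanism with moderate constants would be of interest.

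Against fixed prices, Blum et al. showed that giving up bids costs at most logarithmic factors in the additive term. Against two finite-state mechanisms and at ratio $1+\epsilon<2$, we have shown that it raises the exponent of $h$ from $1$ to $1+1/\epsilon$. In particular, if the additive term must be nearly linear in $h$, as in their theorems, no posted price mechanism improves on their coin flip for all such pairs.
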